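# Covert Capacity of a Random Quantum MAC with a Helper and a Large Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** ZivariFard, Chou, and Wang gave an achievable region for keyless covert communication over a quantum multiple-access channel (MAC) with a helper. We ask how far it can be improved on a typical channel, namely a Haar-random isometry with pure innocent inputs and a receiver whose dimension is at least a fixed polynomial in the other dimensions. Let $d_1,d_2,d_3,d_E$ be the dimensions of the two users, the helper, and the warden. If $d_1+d_2=o(d_3)$ and $d_E^2/d_3\to\gamma$, we determine the covert capacity region up to $o(\log d_3)$, with probability tending to one. Covertness costs $O(1)$ bits for $\gamma<4$, the region shrinks along an explicit curved boundary for $4\le\gamma\le6$, and no positive rate is achievable for $\gamma>6$. For $\gamma<6$ the known region is optimal to this accuracy, even against stochastic encoders whose codewords are entangled across channel uses. For arbitrary input dimensions, positive rates disappear when $d_E^2$ reaches the order of $\max_t d_t$. Entanglement between the helper and the users moves this threshold to the order of $d_1d_2d_3$.

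## I. Introduction

On many channels, only about $\sqrt n$ bits can be hidden from a warden in $n$ channel uses [2]–[6]. Positive rates become possible when the warden's innocent output can be reproduced by other inputs [4]. ZivariFard, Chou, and Wang [1] used this mechanism on a quantum MAC in which a third transmitter, the helper, knows the messages of two users. Their inner bound is a union over ensembles that reproduce the innocent output exactly. It is extended to general message sets in [7], where a matching converse is given for classical-quantum channels with deterministic encoders. Sufficient conditions for positive rates are developed in [8], which shows that a mixed innocent input always admits a non-trivial covert ensemble, and treats several examples with a pure one.

In this paper, we study fully quantum channels with pure innocent inputs, and draw the channel at random. We take the receiver large enough to recover the input almost perfectly, so that any loss in rate is caused by covertness. In this model we prove the following.

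- For arbitrary input dimensions, the region of [1] is empty, and the covert capacity is zero, once $d_E^2$ exceeds a constant times the *largest* input dimension.
- When the helper's dimension dominates, we find the whole capacity region to leading order. It has transitions at $d_E^2=4d_3$ and $d_E^2=6d_3$, and below the second one the region of [1] attains it.
- In the same regime, with growing user dimensions and $0<\gamma\le1$, we find the leading-order region for a helper that does not know the messages. Covertness then costs a constant fraction of the rates.
- Entanglement between the helper and the users replaces the largest input dimension by the *product* of the three.

Our proofs reduce the covertness constraint to Gaussian widths through Gordon's inequality [9], as is done in compressed sensing [10]–[12]. For a single unstructured input, the constant 6 is the complex Hermitian version of the known threshold for rank-one matrix recovery. What has to be added is the effect of separability across transmitters and, more importantly, the entropy that the inputs can have *below* that threshold. Gaussian widths of separable states were studied in [13], and approximating a random state by a Gaussian matrix follows [14]. We are not aware of earlier covert capacity results for random quantum channels.

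*Notation:* Logarithms are to base 2, and $H$ denotes entropy. For a unit vector $u$, $\Pi_u\triangleq|u\rangle\langle u|$. Hermitian operators form a real Euclidean space with $\langle X,Y\rangle\triangleq\operatorname{Tr}XY$ and norm $\|\cdot\|_2$. A *standard Gaussian* operator is a standard Gaussian vector of this space. $\mathrm{Sep}$ is the set of fully separable states on $A_1A_2A_3$. Rate pairs are compared in the maximum norm, and $\operatorname{dist}$ is the associated Hausdorff distance. $C$ denotes an absolute constant that may change between lines, and w.h.p. means with probability tending to one.

## II. Problem Statement

### A. Codes

The channel is an isometry $V:A_1A_2A_3\to BE$, where $B$ belongs to the receiver and $E$ to the warden. The innocent input is $\phi\triangleq\Pi_{000}$. Let
$$\Phi(X)\triangleq\operatorname{Tr}_B VXV^\dagger,\qquad \rho_0\triangleq\Phi(\phi).$$

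**Definition 1.** A $(2^{nR_1},2^{nR_2},n)$ code has independent uniform messages $M_t\in\mathcal M_t$, with $|\mathcal M_t|=\lfloor2^{nR_t}\rfloor$. User $t\in\{1,2\}$ prepares an arbitrary state on $A_t^n$ depending on $M_t$. The helper prepares an arbitrary state on $A_3^n$ depending on $(M_1,M_2)$. The channel input is the tensor product of these three states, and the receiver measures $B^n$.

**Definition 2.** A pair $(R_1,R_2)$ is achievable if some sequence of codes has vanishing average error probability and $\|\tau_{E^n}-\rho_0^{\otimes n}\|_1\to0$, where $\tau_{E^n}$ is the warden's state averaged over the messages. The covert capacity region $\mathcal C$ is the closure of the set of achievable pairs. The region $\mathcal C_{\rm u}$ is defined in the same way for an *uninformed* helper, whose state does not depend on the messages.

The region $\mathcal R_{\text{q-MAC}}$ of [1, Theorem 2] consists of the non-negative pairs with
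$$R_1<I(X_1X_3;B|X_2),\quad R_2<I(X_2X_3;B|X_1),\quad R_1+R_2<I(X_1X_2X_3;B)\tag{1}$$
for some ensemble $\{p(x_1)p(x_2)p(x_3|x_1,x_2),\ \theta^{x_1}\otimes\theta^{x_2}\otimes\theta^{x_3}\}$. The average state $\rho$ must satisfy $\Phi(\rho)=\rho_0$, and each mutual information in (1) must exceed its counterpart with $E$ in place of $B$. We prove all achievability claims directly and do not use the coding theorem of [1].

### B. Random Channel

Let $d_1,d_2,d_3,d_B,d_E$ be the dimensions of the five systems, with $d_3,d_E\ge2$. Put $D\triangleq d_1d_2d_3$ and $N\triangleq Dd_E$. **Throughout the paper,**
$$V\text{ is a Haar-random isometry},\qquad d_B\ge N^6,\qquad D\to\infty.\tag{2}$$
The isometry is drawn once and is known to all terminals. Thus $n\to\infty$ is taken first, for each fixed $V$.

For $h=(h_1,h_2,h_3)$, define
$$\mathcal P(h)\triangleq\{(R_1,R_2)\ge0:\ R_1\le h_1+h_3,\ R_2\le h_2+h_3,\ R_1+R_2\le h_1+h_2+h_3\}.$$
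The set $\mathcal P_{\max}\triangleq\mathcal P(\log d_1,\log d_2,\log d_3)$ is the capacity region of a noiseless channel with no warden.

## III. Main Results

### A. Arbitrary Input Dimensions

**Theorem 1 (Threshold for Positive Rates).** Assume (2). Let $d$ be the largest of $d_1,d_2,d_3$, and let $k$ be the sum of the other two. There is an absolute constant $C$ such that the following hold.

(i) If $d_E-\sqrt{6d}-C\sqrt k\to\infty$, then w.h.p. $\mathcal C=\{(0,0)\}$ and $\mathcal R_{\text{q-MAC}}=\emptyset$.

(ii) If $d_E^2/d\to\gamma<4$ and $\sqrt\gamma/2<\beta<1$, then w.h.p. every point of $(1-\beta)\mathcal P_{\max}$ is within a constant of $\mathcal C\cap\mathcal R_{\text{q-MAC}}$. The constant depends only on $\gamma$ and $\beta$.

The proof is given in Section IV.

### B. Large Helper

For $w\in[0,1]$, define
$$\mathcal A(w)\triangleq\bigcup_{\substack{p_1,p_2\in[0,1]\\ p_1p_2\ge w}}\mathcal P\big((1-p_1)\log d_1,\ (1-p_2)\log d_2,\ (1-w)\log d_3\big).$$
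Note that $\mathcal A(0)=\mathcal P_{\max}$ and $\mathcal A(1)=\{(0,0)\}$.

**Theorem 2 (Covert Capacity Region).** Assume (2), $d_1+d_2=o(d_3)$, and $d_E^2/d_3\to\gamma\in[0,\infty)$.

(i) If $\gamma<4$, then w.h.p. both $\mathcal C$ and $\mathcal R_{\text{q-MAC}}$ are within a constant Hausdorff distance of $\mathcal P_{\max}$. The constant depends only on $\gamma$.

(ii) If $4\le\gamma\le6$ and $w_\gamma\triangleq(\gamma-4)/2$, then for every $\epsilon>0$, w.h.p.
$$\operatorname{dist}\big(\mathcal C,\mathcal A(w_\gamma)\big)\le\epsilon\log d_3 .$$
For $\gamma<6$, the same holds with $\mathcal R_{\text{q-MAC}}$ in place of $\mathcal C$.

(iii) If $\gamma>6$, then w.h.p. $\mathcal C=\{(0,0)\}$ and $\mathcal R_{\text{q-MAC}}=\emptyset$.

The proof is given in Section VIII. It shows that, for $\gamma>4$, a covert input must put weight about $w_\gamma$ on one pure state in which both users are innocent. The users are independent, so they can supply this weight only by being innocent with probabilities satisfying $p_1p_2\ge w_\gamma$.

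**Corollary 1 (Nearly Equal Numbers of Qubits).** In Theorem 2(ii), let $d_1=d_2=\lfloor d_3/\log d_3\rfloor$. Then the covert sum capacity divided by $\log d_3$ converges in probability to $3-2\sqrt{w_\gamma}-w_\gamma$.

This follows because $p_1+p_2$ is smallest at $p_1=p_2=\sqrt{w_\gamma}$.

### C. Weaker and Stronger Helpers

**Theorem 3 (Uninformed Helper).** In the setting of Theorem 2, let $d_1,d_2\to\infty$ and $0<\gamma\le1$. Then $\{(R_1/\log d_1,R_2/\log d_2):(R_1,R_2)\in\mathcal C_{\rm u}\}$ converges in probability, in Hausdorff distance, to
$$\big\{(\kappa_1,\kappa_2)\in[0,1]^2:\ (1-\kappa_1)(1-\kappa_2)\ge\sqrt\gamma/2\big\}.$$

**Theorem 4 (Entangled Helper).** Assume (2), and let each user share unlimited entanglement with the helper. If $d_E^2\le D/400$, then w.h.p. some pair with $R_1,R_2>0$ is achievable. If $d_E^2\ge7D$, then w.h.p. only $(0,0)$ is achievable.

Both proofs are given in Section X. For three inputs of $q$ qubits each, Theorems 1 and 4 say that positive rates survive a warden with $q/2+O(1)$ qubits in the model of [1], and one with $3q/2+O(1)$ qubits when entanglement is available.

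*Remark.* When the input dimensions are comparable, we determine the threshold only up to a constant factor in $d_E$. We have not optimized the exponent in (2), and we make no claim for smaller receivers.

## IV. Proof of Theorem 1

### A. Gaussian Tools

The Gaussian width of a bounded set $\mathcal T$ in a Euclidean space is $\omega(\mathcal T)\triangleq\mathbb E\sup_{X\in\mathcal T}\langle G,X\rangle$, with $G$ standard Gaussian. We use four standard facts.

- **(G1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$ (Gaussian Poincaré inequality).
- **(G2)** If two bounded Gaussian processes have the same mean function and $\operatorname{Var}(X_s-X_t)\le\operatorname{Var}(Y_s-Y_t)$ for all $s,t$, then $\mathbb E\sup X_t\le\mathbb E\sup Y_t$ (Sudakov–Fernique inequality [15]).
- **(G3)** Let $\Gamma$ be a matrix with $m$ rows and independent $\mathcal N(0,1)$ entries, let $\mathcal T$ be a set of unit vectors, and let $a_m\in[\sqrt{m-1},\sqrt m]$ be the mean norm of a standard Gaussian vector in $\mathbb R^m$. Gordon's inequality [9] gives
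$$\mathbb E\inf_{X\in\mathcal T}\|\Gamma X\|\ge a_m-\omega(\mathcal T),\qquad \mathbb E\min_{\|Y\|=1}\sup_{X\in\mathcal T}\langle Y,\Gamma X\rangle\ge\omega(\mathcal T)-a_m .$$
- **(G4)** For $G$ standard Gaussian on $\mathbb C^d$, the spectral distribution of $G/\sqrt d$ converges in probability to the semicircle law $\mu$ on $[-2,2]$, and $\|G\|_\infty/\sqrt d\to2$ in probability [16]. For $0<s<1$,
$$\int\frac{d\mu(x)}{s+s^{-1}-x}=s,\qquad\int\frac{d\mu(x)}{(s+s^{-1}-x)^2}=\frac{s^2}{1-s^2}.\tag{3}$$

### B. Reduction to Gaussian Widths

From now on $G$ is standard Gaussian on $A_1A_2A_3$. For a set $\mathcal S$ of input states, define
$$\Omega(\mathcal S)\triangleq\mathbb E\sup_{\rho\in\mathcal S\setminus\{\phi\}}\frac{\langle G,\rho-\phi\rangle}{\|\rho-\phi\|_2}.$$
By (G1) this supremum has variance at most 1. Hence any bound on it that holds w.h.p. also holds for $\Omega(\mathcal S)$, up to an additive constant.

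**Lemma 1.** Assume (2), and let $\mathcal S$ be a set of input states that does not depend on $V$.

(i) W.h.p. there is a channel $\Psi$ from $B$ to $A_1A_2A_3$ such that every input state $\rho$ satisfies
$$\|\Psi(\operatorname{Tr}_EV\rho V^\dagger)-\rho\|_1\le2/N,\qquad d_E\operatorname{Tr}\Phi(\rho)^2\le1+4/N.$$

(ii) If $d_E-\Omega(\mathcal S)\to\infty$, then w.h.p. no $\rho\in\mathcal S\setminus\{\phi\}$ has $\Phi(\rho)=\rho_0$.

(iii) If $\mathcal S$ is compact and convex and $\Omega(\mathcal S)-d_E\to\infty$, then w.h.p. some $\rho\in\mathcal S$ has $\Phi(\rho)=\rho_0$.

Let $\mathcal F$ be the set of $\rho\in\mathrm{Sep}$ with $\rho_{A_1A_2}=\rho_{A_1}\otimes\rho_{A_2}$ and $\Phi(\rho)=\rho_0$. The *entropy triple* of $\rho$ is $(H(\rho_{A_1}),H(\rho_{A_2}),H(\rho_{A_3}))$.

**Lemma 2.** (i) Every point of $\mathcal C\cup\mathcal R_{\text{q-MAC}}$ lies in $\mathcal P(h)$ for some convex combination $h$ of entropy triples of states in $\mathcal F$. Every point of $\mathcal C_{\rm u}$ lies in $[0,h_1]\times[0,h_2]$ for such a combination that uses only product states.

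(ii) Fix $c>0$, let $N$ be large, and suppose the conclusion of Lemma 1(i) holds. Suppose that $\Phi(\rho)=\rho_0$ for
$$\rho=\sum_{x_1,x_2}P_1(x_1)P_2(x_2)\,\Pi_{x_1}\otimes\Pi_{x_2}\otimes\theta^{x_1x_2},$$
where $x_t$ runs over an orthonormal basis of $A_t$. Put $h_1=H(P_1)$, $h_2=H(P_2)$, and $h_3=\mathbb E H(\theta^{X_1X_2})$. If $h_3\ge c$, every point of $\mathcal P(h)$ is within distance 1 of $\mathcal C\cap\mathcal R_{\text{q-MAC}}$. If $\theta^{x_1x_2}$ is constant and $h_1,h_2\ge c$, every point of $[0,h_1]\times[0,h_2]$ is within distance 1 of $\mathcal C_{\rm u}$.

These two lemmas are proved in Sections V and VI.

### C. Converse

Since $\mathrm{Sep}$ is symmetric in its factors, we write the input space as $A'\otimes\mathbb C^d$, where $A'$ consists of the two smaller inputs. We use the blocks $G'\triangleq\langle0|G|0\rangle$ on $A'$ and $G_x\triangleq\langle x|G|x\rangle$ on $\mathbb C^d$, where $x$ is a basis vector of $A'$. Each is standard Gaussian. With respect to $|0\rangle$ and its orthogonal complement, write
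$$\frac{G_{00}}{\sqrt d}=\begin{pmatrix}g_0&g^\dagger\\ g&J\end{pmatrix}.\tag{4}$$

Let $\iota\triangleq\max|\langle a_1\otimes a_2|G'|b_1\otimes b_2\rangle|$, over unit vectors. Restricting all four vectors to $1/8$-nets loses at most a factor of 2 and leaves at most $17^{4k}$ Gaussian variables of variance at most 1. Therefore
$$\mathbb E\,\iota\le C\sqrt k.\tag{5}$$

Let $\psi=\psi_1\otimes\psi_2\in A'$ be a unit vector, and put
$$p\triangleq|\langle00|\psi\rangle|^2,\qquad K_\psi\triangleq\Pi_\psi-p\,\Pi_{00},\qquad\text{so that }\|K_\psi\|_2^2=1-p^2.$$
Split each $\psi_t$ into its components along and orthogonal to $|0\rangle$. Up to a phase, this gives $\psi=\sum_{I\subseteq\{1,2\}}c_Iy_I$, with $c_I\ge0$ and orthonormal product vectors $y_I$. Here $I$ lists the factors orthogonal to $|0\rangle$, and terms with $c_I=0$ are omitted. Thus
$$\Pi_\psi=\sum_{I,I'}c_Ic_{I'}|y_I\rangle\langle y_{I'}|.\tag{6}$$
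The operator $K_\psi$ consists of the at most 15 terms other than $(\emptyset,\emptyset)$. By the Cauchy–Schwarz inequality,
$$|\langle G',K_\psi\rangle|\le4\iota\,\|K_\psi\|_2.\tag{7}$$

**Lemma 3.** Let $\mathcal Q\ni(0,0)$ be a set of pairs $(K,L)$ of Hermitian operators on $A'$ with $L\succeq0$ and $\|K\|_2^2+\|L\|_2^2\le r^2$. For unit vectors $y\perp|0\rangle$, let
$$Z(K,L,y)\triangleq K\otimes(|y\rangle\langle0|+|0\rangle\langle y|)+L\otimes\Pi_y,$$
and let $\zeta\triangleq\sup\langle G,Z(K,L,y)\rangle\ge0$. Then $\mathbb E\zeta\le2r\sqrt d+\sqrt2\,\omega(\mathcal Q)$.

*Proof.* For two triples, we have
$$\begin{aligned}\|Z-Z'\|_2^2&=2\|K-K'\|_2^2+2\langle K,K'\rangle\|y-y'\|^2+\|L-L'\|_2^2+\langle L,L'\rangle\|\Pi_y-\Pi_{y'}\|_2^2\\&\le2\big(\|K-K'\|_2^2+\|L-L'\|_2^2\big)+2r^2\|y-y'\|^2 .\end{aligned}$$
The inequality uses $\|\Pi_y-\Pi_{y'}\|_2^2\le2\|y-y'\|^2$, $\langle L,L'\rangle\ge0$, and $\langle K,K'\rangle+\langle L,L'\rangle\le r^2$. The unit sphere of $\mathbb C^{d-1}$ has width at most $\sqrt{2d}$, so (G2) gives the claim. ∎

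Let $\rho\in\mathrm{Sep}$. Write $\rho=\mathsf E[\Pi_\psi\otimes\Pi_u]$, where $\mathsf E$ averages over a pure product decomposition and $u=\sqrt q\,|0\rangle+\sqrt{1-q}\,y$ with $y\perp|0\rangle$. Then
$$\Pi_\psi\otimes\Pi_u=q\,\Pi_\psi\otimes\Pi_0+p\sqrt{q(1-q)}\,\Pi_{00}\otimes(|y\rangle\langle0|+|0\rangle\langle y|)+Z\big(\sqrt{q(1-q)}K_\psi,(1-q)\Pi_\psi,y\big).\tag{8}$$
Put $X=\rho-\phi$, $a=\mathsf E[pq]$, and $b=\mathsf E[p\sqrt{q(1-q)}\,y]$. Reading off entries of $X$ gives
$$\|X\|_2^2\ge(1-a)^2+2\|b\|^2.\tag{9}$$
We bound the three terms of (8) in turn.

*First term.* Expand $\mathsf E[q\Pi_\psi]-\Pi_{00}$ using (6). The $(\emptyset,\emptyset)$ term is $(a-1)\Pi_{00}$. Each of the four terms with $|I|+|I'|=1$ averages to a rank-one product operator that is a block of $X$, and so has norm at most $\|X\|_2$. The other eleven terms have $qc_Ic_{I'}\le q(1-p)\le1-pq$. Hence
$$\langle G',\mathsf E[q\Pi_\psi]-\Pi_{00}\rangle\le16\,\iota\,\|X\|_2 .$$

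*Second term.* By (4), its contribution is at most $2\sqrt d\,\|g\|\|b\|$.

*Third term.* The pair inside $Z$ has squared norm
$$q(1-q)(1-p^2)+(1-q)^2=(1-pq)^2-q(1-p)^2\le(1-pq)^2 .$$
Let $\mathcal Q$ consist of $(0,0)$ and all such non-zero pairs, rescaled to norm 1. The third term then contributes at most $\zeta(1-a)$. By (7), $\omega(\mathcal Q)\le5\,\mathbb E\iota$, so Lemma 3 gives $\mathbb E\zeta\le2\sqrt d+C\sqrt k$. Also, $\operatorname{Var}\zeta\le2$ by (G1).

Combining the three bounds,
$$\Omega(\mathrm{Sep})\overset{(a)}{\le}16\,\mathbb E\iota+\mathbb E\sqrt{\zeta^2+2d\|g\|^2}\overset{(b)}{\le}\sqrt{6d}+C\sqrt k,\tag{10}$$
where

- $(a)$ follows from (9) and the Cauchy–Schwarz inequality;
- $(b)$ follows from Jensen's inequality, $\mathbb E\|g\|^2\le1$, and (5).

Under the hypothesis of Theorem 1(i), Lemma 1(ii) now gives $\mathcal F=\{\phi\}$ w.h.p. Lemma 2(i) yields $\mathcal C=\{(0,0)\}$. An ensemble with a pure average has zero mutual informations, so $\mathcal R_{\text{q-MAC}}=\emptyset$.

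### D. Achievability

Let $\mathcal D_\eta$ be the set of states $\sigma$ on $\mathbb C^d$ with $\sigma\preceq\mathbb I/(\eta d)$. These satisfy $H(\sigma)\ge\log(\eta d)$ and $\|\sigma\|_2^2\le1/(\eta d)$.

**Lemma 4.** Assume (2) and $d_E^2/d\to\gamma$.

(i) Fix $\beta>\sqrt\gamma/2$. There is $\eta=\eta(\gamma,\beta)>0$ such that, for any deterministic state $L$ on $A'$ with $\langle00|L|00\rangle\ge\beta$, w.h.p. $\Phi(L\otimes\sigma)=\rho_0$ for some $\sigma\in\mathcal D_\eta$.

(ii) Fix $w\in[0,1)$ with $4+2w>\gamma$. There is $\eta=\eta(\gamma,w)>0$ such that, for any deterministic distribution $P$ on the product basis of $A'$ with $P(00)\ge w$, w.h.p. $\Phi(\rho)=\rho_0$ for some
$$\rho=w\,\Pi_{00}\otimes\theta+\sum_x\big(P(x)-w\mathbb 1\{x=00\}\big)\,\Pi_x\otimes\sigma_x,\tag{11}$$
where $\theta$ is a state and every $\sigma_x\in\mathcal D_\eta$.

The proof is given in Section VII.

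If the helper has the largest input, apply Lemma 4(ii) with $w=0$ and $P$ uniform. This gives a state as in Lemma 2(ii), with $h\ge(\log d_1,\log d_2,\log(\eta d_3))$.

Otherwise, say user 1 has the largest input. Apply Lemma 4(i) with $L=\beta\Pi_{00}+(1-\beta)\mathbb I/(d_2d_3)$, and use the eigenbasis of $\sigma$ on $A_1$. By concavity of entropy and conditional entropy,
$$h\ge\big(\log(\eta d_1),\ (1-\beta)\log d_2,\ (1-\beta)\log d_3\big).$$
In both cases, Lemma 2(ii) proves Theorem 1(ii). ∎

## V. Proof of Lemma 1

Write $A=A_1A_2A_3$. We may take $V=W(W^\dagger W)^{-1/2}$, where $W=\sum_{j=1}^{d_B}|j\rangle\otimes W_j$ has independent $\mathcal{CN}(0,1)$ entries. Let $z_j\in E\otimes A\cong\mathbb C^N$ be the vector of entries of $W_j:A\to E$, so that $\operatorname{Tr}[YW_jXW_j^\dagger]=z_j^\dagger(Y\otimes X^{\mathsf T})z_j$. Define
$$S\triangleq\frac1{d_B}\sum_jz_jz_j^\dagger=\mathbb I+\frac{\Xi}{\sqrt{d_B}},\qquad\Theta\triangleq\frac{W^\dagger W}{d_Bd_E}=\frac{(\operatorname{Tr}_ES)^{\mathsf T}}{d_E}.$$
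The operators $z_jz_j^\dagger-\mathbb I$ are independent and centered, with identity covariance. Hence $\mathbb E\|\Xi\|_2^2=N^2$. By (2), $\|S-\mathbb I\|_2$ and $\|\Theta-\mathbb I\|_2$ are $O(N^{-2})$ in probability.

*Proof of (i).* Let $E'$ be a copy of $E$, and let $\hat W:E'A\to B$ have rows $z_j^{\mathsf T}/\sqrt{d_B}$. Then $\hat W^\dagger\hat W=S^{\mathsf T}$, and
$$V=(\hat W\otimes\mathbb I_E)\big(\Theta^{-1/2}\otimes|\chi\rangle_{E'E}\big),$$
where $\chi$ is maximally entangled. Replace $\Theta$ by $\mathbb I$, and $\hat W$ by the isometry in its polar decomposition. This gives an isometry $V_0$ with $\|V-V_0\|_\infty\le1/N$ w.h.p.

Under $V_0$, the receiver recovers the input exactly by a channel $\Psi$, and the warden receives $\mathbb I/d_E$. The outputs of $V$ and $V_0$ differ by at most $2/N$ in trace norm. This gives the first bound, and also
$$d_E\operatorname{Tr}\Phi(\rho)^2=1+d_E\|\Phi(\rho)-\mathbb I/d_E\|_2^2\le1+4/N .$$

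*Proof of (ii) and (iii).* We use the following consequence of [17, Theorem 1]. Let $\xi\in\mathbb R^m$ be centered with identity covariance. Then the normalized sum of $\ell$ independent copies of $\xi$ is within $14\,m^{1/4}(\mathbb E\|\xi\|^4/\ell)^{1/2}$ of a standard Gaussian in 2-Wasserstein distance.

Here $m=N^2$, $\ell=d_B\ge N^6$, and $\mathbb E\|z_jz_j^\dagger-\mathbb I\|_2^4=O(N^4)$. So $\Xi$ can be coupled to a standard Gaussian $\Xi^\circ$ with $\mathbb E\|\Xi-\Xi^\circ\|_2^2=O(1/N)$.

Let $\Gamma_VX$ be the traceless part of $d_E\sqrt{d_B}\,\Phi(X)$. For traceless Hermitian $Y$,
$$\langle Y,\Gamma_VX\rangle=\big\langle\Xi,\ Y\otimes(\Theta^{-1/2}X\Theta^{-1/2})^{\mathsf T}\big\rangle .$$
Define $\Gamma$ by $\langle Y,\Gamma X\rangle=\langle\Xi^\circ,Y\otimes X^{\mathsf T}\rangle$. In orthonormal bases, $\Gamma$ has $d_E^2-1$ rows and independent $\mathcal N(0,1)$ entries. In operator norm,
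$$\|\Gamma_V-\Gamma\|\le\|\Xi-\Xi^\circ\|_2+O\big(\|\Xi\|_2\|\Theta-\mathbb I\|_2\big)\to0\tag{12}$$
in probability. For a state $\rho$, the operator $\Phi(\rho-\phi)$ is traceless. Thus $\Phi(\rho)=\rho_0$ if and only if $\Gamma_V(\rho-\phi)=0$.

Let $\mathcal T$ be the set of normalized differences $\rho-\phi$ with $\rho\in\mathcal S\setminus\{\phi\}$. Both random quantities in (G3) are 1-Lipschitz in the operator norm of $\Gamma$. In case (ii), (G1), (G3), and (12) give $\inf_{X\in\mathcal T}\|\Gamma_VX\|>0$ w.h.p., as required.

In case (iii), they show that w.h.p. every unit $Y$ has $\langle Y,\Gamma_V(\rho-\phi)\rangle>0$ for some $\rho\in\mathcal S$. No hyperplane then separates $0$ from the compact convex set $\Gamma_V(\mathcal S-\phi)$, so this set contains $0$. ∎

## VI. Proof of Lemma 2

### A. Outer Bound

Consider a sequence of reliable and covert codes. Let $\rho^{(i)}$ be the input to the $i$th channel use, averaged over the messages. We have
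$$nR_1-o(n)\overset{(a)}{\le}I(M_1;A_1^nA_2^nA_3^n|M_2)\overset{(b)}{=}I(M_1;A_1^nA_3^n|M_2)\overset{(c)}{\le}\sum_{i=1}^n\Big(H(\rho^{(i)}_{A_1})+H(\rho^{(i)}_{A_3})\Big),$$
where

- $(a)$ follows from Fano's inequality and data processing;
- $(b)$ follows since, given $M_2$, the system $A_2^n$ is in a fixed state, in product with the rest;
- $(c)$ follows since the messages are classical and entropy is concave and subadditive.

The bounds on $R_2$ and $R_1+R_2$ follow in the same way. For an uninformed helper, $A_3^n$ is also removed in $(b)$, and each $\rho^{(i)}$ is a product state.

Each $\rho^{(i)}$ is separable with a product marginal on $A_1A_2$, and such states form a compact set. Moreover,
$$\|\Phi(\rho^{(i)})-\rho_0\|_1\le\|\tau_{E^n}-\rho_0^{\otimes n}\|_1\to0 .$$
By compactness, the distance from $\rho^{(i)}$ to $\mathcal F$ vanishes uniformly in $i$. The same argument applies within the compact set of product states. Continuity of entropy proves the claims for $\mathcal C$ and $\mathcal C_{\rm u}$.

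For $\mathcal R_{\text{q-MAC}}$, the average state of the ensemble lies in $\mathcal F$. Data processing and steps $(b)$ and $(c)$ then bound the right-hand sides of (1).

### B. Inner Bound

Put $\nu\triangleq10(\log N)/N$. Let $U$ index an eigenvector of $\theta^{X_1X_2}$, drawn with probability equal to its eigenvalue, and set $X_3=(X_1,X_2,U)$. The signal states $\rho_x$ then form an orthonormal basis of product vectors.

The receiver applies $\Psi$ and measures in this basis. Its outcome $Y$ is wrong with probability at most $1/N$, so Fano's inequality gives $H(X_1X_2X_3|Y)\le\nu$. Hence the three mutual informations in (1), with $Y$ in place of $B$, are at least
$$h_1+h_3-\nu,\qquad h_2+h_3-\nu,\qquad h_1+h_2+h_3-\nu.\tag{13}$$
By data processing, the same bounds hold for $B$. The three counterparts for $E$ are at most
$$I(X_1X_2X_3;E)\le\max_x\log\big(d_E\operatorname{Tr}\Phi(\rho_x)^2\big)\le\nu .$$
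Given a point of $\mathcal P(h)$, replace each $R_t$ by $\max\{R_t-4\nu,2\nu\}$. When $5\nu<c$, the new pair satisfies the three rate bounds given by (13) strictly. It therefore lies in $\mathcal R_{\text{q-MAC}}$.

To achieve this pair, draw the codewords $X_1^n(m_1)$ and $X_2^n(m_2)$ independently with i.i.d. letters. Given these, draw each $X_3^n(m_1,m_2)$ independently from the memoryless conditional law. By the classical random coding theorem for this MAC [18], [19, Problem 5.20], the expected error probability vanishes whenever (1) holds with $Y$ in place of $B$. For covertness,
$$\mathbb E\|\tau_{E^n}-\rho_0^{\otimes n}\|_1^2\overset{(a)}{\le}d_E^n\,\mathbb E\|\tau_{E^n}-\rho_0^{\otimes n}\|_2^2\overset{(b)}{\le}\Big(\frac1{|\mathcal M_1|}+\frac1{|\mathcal M_2|}\Big)2^{n\nu}\to0,\tag{14}$$
where

- $(a)$ is the Cauchy–Schwarz inequality;
- $(b)$ follows since each codeword's output has mean $\rho_0^{\otimes n}$ and squared 2-norm at most $(2^\nu/d_E)^n$, while outputs for message pairs that differ in both coordinates are independent.

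Some sequence of codebooks is therefore both reliable and covert.

If $\theta^{x_1x_2}=\theta$ is constant, the helper can instead send $\theta^{\otimes n}$, and the receiver measures only $A_1A_2$ after applying $\Psi$. The same argument, with $U$ omitted and $h_3$ replaced by 0, proves the claim for $\mathcal C_{\rm u}$. ∎

## VII. Proof of Lemma 4

Fix a small $\epsilon>0$. For $\tilde G$ standard Gaussian on $\mathbb C^d$, let $\xi(\tilde G)\triangleq\max_{\sigma\in\mathcal D_\eta}\langle\tilde G,\sigma\rangle$. Consider the normalized projector onto the top $\lceil\eta d\rceil$ eigenvectors of $\tilde G$. By (G1) and (G4), there is $\eta>0$ such that, for large $d$,
$$\mathbb E\,\xi\ge(2-\epsilon)\sqrt d,\qquad\operatorname{Var}\xi\le1.\tag{15}$$

*Proof of (i).* Let $\mathcal S=\{L\otimes\sigma:\sigma\in\mathcal D_\eta\}$. We have $\langle G,L\otimes\sigma\rangle=\|L\|_2\langle\tilde G,\sigma\rangle$ for a standard Gaussian $\tilde G$. Also, $\|L\|_2\ge\beta$ and $\|L\otimes\sigma-\phi\|_2^2\le1+1/(\eta d)$. Thus (15) gives
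$$\Omega(\mathcal S)\ge\big(\beta(2-\epsilon)-o(1)\big)\sqrt d .$$
Since $2\beta>\sqrt\gamma$, Lemma 1(iii) applies when $\epsilon$ is small.

*Proof of (ii).* Recall (4). For fixed $s\in(0,1)$, let
$$v_s\triangleq(s+s^{-1}-J)^{-1}g,$$
which is well defined w.h.p. The vector $g$ is independent of $J$ and has independent $\mathcal{CN}(0,1/d)$ entries. Its quadratic forms with bounded matrices therefore concentrate around their normalized traces. By (3), in probability,
$$g^\dagger v_s\to s,\qquad\|v_s\|^2\to\frac{s^2}{1-s^2},\qquad v_s^\dagger Jv_s=(s+s^{-1})\|v_s\|^2-g^\dagger v_s\to\frac{2s^3}{1-s^2}.\tag{16}$$
Consequently, the unit vector $u$ proportional to $|0\rangle+v_s$ satisfies
$$|\langle0|u\rangle|^2\to1-s^2,\qquad\langle u|G_{00}|u\rangle/\sqrt d\to2s .$$

Let $\mathcal S$ be the compact convex set of all states (11). Choose $\theta=\Pi_u$, and let $\sigma_x$ attain $\xi(G_x)$. The sum over $x$ in (11) has 2-norm at most $(\eta d)^{-1/2}$. By (15), its inner product with $G$ has mean at least $(1-w)(2-\epsilon)\sqrt d$ and variance at most 1. Hence, w.h.p.,
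$$\frac{\langle G,\rho-\phi\rangle}{\|\rho-\phi\|_2}\ge\left(\frac{2(1-w+ws)-\epsilon}{\sqrt{(1-w)^2+2ws^2}}-o(1)\right)\sqrt d .$$
At $s=(1-w)/2$ and $\epsilon=0$, the fraction on the right equals $\sqrt{4+2w}$, which exceeds $\sqrt\gamma$. Lemma 1(iii) therefore applies when $\epsilon$ is small. ∎

## VIII. Proof of Theorem 2

Here $d=d_3$, $A'=A_1A_2$, and $k=o(d)$. Part (iii) is a case of Theorem 1(i).

We first note that $\mathcal A(w)$ is continuous in $w$. If $p_1p_2\ge w$ and $w\le w'\le1$, replacing each $p_t$ by $\min\{1,p_t+\sqrt{w'-w}\}$ makes the product at least $w'$. Therefore
$$\operatorname{dist}\big(\mathcal A(w),\mathcal A(w')\big)\le C\sqrt{w'-w}\,\log d .\tag{17}$$

### A. Achievability

Let $\gamma<6$. Fix $w\in[0,1)$ with $4+2w>\gamma$, and fix $p_1,p_2$ with $p_1p_2\ge w$. Let $P_t$ be the mixture of the point mass at 0, with weight $p_t$, and the uniform distribution. Apply Lemma 4(ii) with $P=P_1\times P_2$. The resulting state has the form required in Lemma 2(ii). By concavity of entropy,
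$$h\ge\big((1-p_1)\log d_1,\ (1-p_2)\log d_2,\ (1-w)\log(\eta d)\big).$$

For $\gamma<4$, take $w=p_1=p_2=0$. Both regions lie in $\mathcal P_{\max}$ by Lemma 2(i), so this proves part (i).

For $4\le\gamma<6$, take $w$ slightly above $w_\gamma$, and let $(p_1,p_2)$ range over a fine finite net. By (17), w.h.p. every point of $\mathcal A(w_\gamma)$ is within $\epsilon\log d$ of $\mathcal C\cap\mathcal R_{\text{q-MAC}}$. For $\gamma=6$, it suffices that $(0,0)\in\mathcal C$.

### B. Converse

For $\gamma=4$, the outer bound $\mathcal P_{\max}$ suffices. Let $4<\gamma\le6$. For $\rho\in\mathrm{Sep}$, define
$$\varrho\triangleq\langle00|\rho|00\rangle,\qquad a\triangleq\langle0|\varrho|0\rangle,\qquad b\triangleq\varrho|0\rangle-a|0\rangle,$$
where $\varrho$ is a positive operator on $A_3$. If $a>0$, put
$$w(\rho)\triangleq a+\|b\|^2/a,\qquad s(\rho)\triangleq\sqrt{1-a/w(\rho)} .$$
If $a=0$, then $b=0$, and we put $w(\rho)=s(\rho)=0$. Dropping the argument $\rho$, we have
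$$a=w(1-s^2),\qquad\|b\|=ws\sqrt{1-s^2}.\tag{18}$$

For $a>0$, let $\hat u$ be the unit vector proportional to $\varrho|0\rangle$, so that $|\langle0|\hat u\rangle|^2=1-s^2$. By the Cauchy–Schwarz inequality,
$$w\,\Pi_{\hat u}=\varrho\,\Pi_0\,\varrho/a\preceq\varrho.\tag{19}$$
The positive operator $\varrho-w\Pi_{\hat u}$ annihilates $|0\rangle$, so its inner product with $w\Pi_{\hat u}-\Pi_0$ is non-negative. It follows that
$$\|\rho-\phi\|_2^2\ge\|\varrho-\Pi_0\|_2^2\ge\|w\Pi_{\hat u}-\Pi_0\|_2^2=(1-w)^2+2ws^2.\tag{20}$$
The resulting bound also holds when $a=0$.

The next lemma is the main step of the converse. It shows that no separable state does better than those in Section VII, even if the users send superpositions.

**Lemma 5.** Let $k=o(d)$ and $\epsilon>0$. W.h.p., every $\rho\in\mathrm{Sep}$ satisfies
$$\langle G,\rho\rangle\le\big(2(1-w+ws)+\epsilon\big)\sqrt d,\qquad\text{where }w=w(\rho),\ s=s(\rho).$$

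The proof is given in Section IX.

Fix $w_0\in(0,w_\gamma)$, and let $\mathcal S=\{\rho\in\mathrm{Sep}:w(\rho)\le w_0\}$. W.h.p., every $\rho\in\mathcal S$ satisfies
$$\frac{\langle G,\rho-\phi\rangle}{\sqrt d\,\|\rho-\phi\|_2}\overset{(a)}{\le}\frac{2(1-w+ws)+2\epsilon}{\sqrt{(1-w)^2+2ws^2}}\overset{(b)}{\le}\sqrt{4+2w_0}+\frac{2\epsilon}{1-w_0},$$
where

- $(a)$ follows from Lemma 5 and (20), since $\langle G,\phi\rangle$ is standard normal;
- $(b)$ follows from the Cauchy–Schwarz inequality $(1-w+ws)^2\le(1+w/2)\big((1-w)^2+2ws^2\big)$.

For small $\epsilon$, the last bound is below $\sqrt\gamma$. Since $w(\phi)=1$, Lemma 1(ii) shows that w.h.p. every $\rho\in\mathcal F$ has $w(\rho)>w_0$.

For such a state, let $p_t=\langle0|\rho_{A_t}|0\rangle$. The product marginal and (19) give
$$p_1p_2=\operatorname{Tr}\varrho\ge w_0,\qquad\langle\hat u|\rho_{A_3}|\hat u\rangle\ge\langle\hat u|\varrho|\hat u\rangle\ge w_0 .$$
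A state on $\mathbb C^m$ with overlap at least $p$ with some unit vector has entropy at most $1+(1-p)\log m$, as one sees by dephasing in a basis containing that vector. Hence
$$H(\rho_{A_t})\le1+(1-p_t)\log d_t\quad(t=1,2),\qquad H(\rho_{A_3})\le1+(1-w_0)\log d_3 .$$
The set $\{(p_1,p_2)\in[0,1]^2:p_1p_2\ge w_0\}$ is convex, so bounds of this form survive convex combinations. By Lemma 2(i), every point of $\mathcal C\cup\mathcal R_{\text{q-MAC}}$ is within distance 3 of $\mathcal A(w_0)$. Taking $w_0$ close to $w_\gamma$ and using (17) completes the proof. ∎

## IX. Proof of Lemma 5

### A. A Certificate for Innocent Users

Fix $r\in(0,1)$. Let $\lambda\triangleq\max\{2,\lambda_{\max}(J)\}$, which tends to 2, and let $v=v_r$ be as in (16). Define
$$\ell\triangleq g-(\lambda-J)v=(r+r^{-1}-\lambda)v,\qquad\alpha\triangleq\lambda-g_0-v^\dagger(\lambda-J)v,$$
$$\Lambda_r\triangleq-\alpha\,\Pi_0+|\ell\rangle\langle0|+|0\rangle\langle\ell|,\qquad T\triangleq G_{00}/\sqrt d-\Lambda_r .$$
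By construction,
$$\lambda\mathbb I-T=\begin{pmatrix}v^\dagger\\-\mathbb I\end{pmatrix}(\lambda-J)\begin{pmatrix}v&-\mathbb I\end{pmatrix}\succeq0.\tag{21}$$
By (16), in probability,
$$\alpha\to2-\frac{2r^2}{1+r},\qquad\|\ell\|\to\frac{(1-r)^{3/2}}{(1+r)^{1/2}}.\tag{22}$$
In particular, $\|T\|_\infty\le6$ w.h.p. Since $\Lambda_r$ has rank at most 2, the spectral distribution of $T$ converges to $\mu$.

### B. Extension to All Product Inputs

We claim that w.h.p., for all unit product vectors $\psi\in A'$ and all unit vectors $u\in\mathbb C^d$,
$$\frac{\langle G,\Pi_\psi\otimes\Pi_u\rangle}{\sqrt d}-p\langle u|\Lambda_r|u\rangle=p\langle u|T|u\rangle+\frac{\langle G,K_\psi\otimes\Pi_u\rangle}{\sqrt d}\le2+10\epsilon,\tag{23}$$
where $p=|\langle00|\psi\rangle|^2$.

Since $\langle K_\psi,\Pi_{00}\rangle=0$, the process $\langle G,K_\psi\otimes\Pi_u\rangle$ is independent of $G_{00}$. We condition on $G_{00}$, within the high-probability event described in part A. With $t=\sqrt{1-p^2}$ and $t'=\sqrt{1-p'^2}$,
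$$\begin{aligned}\|K_\psi\otimes\Pi_u-K_{\psi'}\otimes\Pi_{u'}\|_2^2&=\|K_\psi-K_{\psi'}\|_2^2+\langle K_\psi,K_{\psi'}\rangle\|\Pi_u-\Pi_{u'}\|_2^2\\&\le\|K_\psi-K_{\psi'}\|_2^2+2tt'\|u-u'\|^2\\&\le\|K_\psi-K_{\psi'}\|_2^2+2\|tu-t'u'\|^2 .\end{aligned}$$
Let $\tilde g\in\mathbb C^d$ have independent $\mathcal{CN}(0,1/d)$ entries. By (G2), (5), and (7), the conditional mean of the supremum in (23) is at most
$$\mathbb E\sup_{p\in[0,1],\,\|u\|=1}\Big[p\langle u|T|u\rangle+2\sqrt{1-p^2}\operatorname{Re}\langle\tilde g|u\rangle\Big]+C\sqrt{k/d}.\tag{24}$$

Fix $p\in(0,1)$ and put $z=1+p^2+\epsilon$. By (21), $z-pT\succeq(\epsilon/2)\mathbb I$ for large $d$. Completing the square bounds the bracket in (24), for every $u$, by
$$z+(1-p^2)\,\tilde g^\dagger(z-pT)^{-1}\tilde g .$$
The quadratic form has variance at most $4/(\epsilon^2d)$. Its mean converges to
$$\int\frac{d\mu(x)}{z-px}\le\int\frac{d\mu(x)}{1+p^2-px}=1,$$
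where the equality follows from (3). So, for any fixed finite set of values of $p$, the expected supremum is at most $2+\epsilon+o(1)$.

Choose this finite set so that it approximates $p$ and $\sqrt{1-p^2}$ simultaneously within $\epsilon$. Rounding changes the bracket by at most $\epsilon(6+2\|\tilde g\|)$. Thus (24) is at most $2+9\epsilon+o(1)$. By (G1), the supremum in (23) has conditional variance at most $1/d$. This proves (23).

### C. Averaging

Average (23) over a pure product decomposition of $\rho$. Since $\mathsf E[p\,\Pi_u]=\varrho$, we obtain
$$\frac{\langle G,\rho\rangle}{\sqrt d}\le2+10\epsilon-\alpha a+2\|\ell\|\|b\|=2+10\epsilon+w\,f(r,s)+o(1),$$
uniformly in $\rho$. Here we used (18) and (22), and
$$f(r,s)\triangleq-\Big(2-\frac{2r^2}{1+r}\Big)(1-s^2)+\frac{2(1-r)^{3/2}}{(1+r)^{1/2}}\,s\sqrt{1-s^2}.$$
The function $f$ is continuous on $[0,1]^2$, and
$$f(s,s)=-2(1-s^2)+2s^2(1-s)+2s(1-s)^2=-2(1-s).$$
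Hence there is a finite subset of $(0,1)$ in which every $s\in[0,1]$ has an $r$ with $f(r,s)\le-2(1-s)+\epsilon$. A union bound over this subset gives
$$\langle G,\rho\rangle/\sqrt d\le2(1-w+ws)+12\epsilon$$
for all $\rho\in\mathrm{Sep}$, w.h.p. Rescaling $\epsilon$ completes the proof. ∎

## X. Proofs of Theorems 3 and 4

### A. Uninformed Helper

*Achievability.* Fix $p_1,p_2<1$ with $p_1p_2>\sqrt\gamma/2$. Let $P_1,P_2$ be as in Section VIII-A, and let $L$ be the diagonal state with distribution $P_1\times P_2$. Lemmas 4(i) and 2(ii) achieve all rates up to $\big((1-p_1)\log d_1,(1-p_2)\log d_2\big)$, within distance 1. A finite net of pairs $(p_1,p_2)$ gives the inner bound.

*Converse.* Fix $0<r<\sqrt\gamma/2$, so that $r<1/2$. Let $\mathcal S$ be the set of states $L\otimes\theta$ in which $L$ is a product state with $\|L\|_2\le r$. For $u=\sqrt q\,|0\rangle+\sqrt{1-q}\,y$,
$$L\otimes\Pi_u=q\,L\otimes\Pi_0+\sqrt{1-q}\;Z\big(\sqrt q\,L,\sqrt{1-q}\,L,y\big).$$
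The pairs inside $Z$, together with $(0,0)$, have norm at most $r$ and form a set of width at most $2\,\mathbb E\iota$. Lemma 3 therefore gives $\mathbb E\zeta\le2r\sqrt d+C\sqrt k$.

Put $\bar q=\langle0|\theta|0\rangle$. Concavity of the square root and $\langle00|L|00\rangle\le1/2$ give
$$\langle G,L\otimes\theta-\phi\rangle\le\zeta\sqrt{1-\bar q}+2\iota,\qquad\|L\otimes\theta-\phi\|_2\ge1-\bar q/2\ge\max\{\sqrt{1-\bar q},\,1/2\}.$$
Thus $\Omega(\mathcal S)\le2r\sqrt d+C\sqrt k$. By Lemma 1(ii), w.h.p. every product state in $\mathcal F$ has
$$\|\rho_{A_1}\|_2\,\|\rho_{A_2}\|_2>r.\tag{25}$$

For a state $\sigma$ on $\mathbb C^m$, let $\pi$ be the total mass of the eigenvalues exceeding $1/\log m$. There are at most $\log m$ of them, so
$$H(\sigma)\le1+\log\log m+(1-\pi)\log m,\qquad\|\sigma\|_2^2\le\pi^2+1/\log m .$$
Hence $\|\sigma\|_2\le1-H(\sigma)/\log m+o(1)$ as $m\to\infty$. By (25), the normalized entropies $\kappa_t=H(\rho_{A_t})/\log d_t$ satisfy $(1-\kappa_1)(1-\kappa_2)\ge r-o(1)$.

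This constraint defines a convex subset of $[0,1]^2$ that is closed under decreasing either coordinate. Lemma 2(i), with $r$ close to $\sqrt\gamma/2$, completes the proof of Theorem 3. ∎

### B. Entangled Helper

*Converse.* Apply (10) to the factorization with dimensions $(1,1,D)$, for which every state is separable. The set of all input states then has $\Omega\le\sqrt{6D}+C$. If $d_E^2\ge7D$, Lemma 1(ii) shows that w.h.p. $\phi$ is the only state mapped to $\rho_0$. By the compactness argument of Section VI-A, all single-letter inputs $\rho^{(i)}$ of a covert code converge uniformly to $\phi$. Fano's inequality gives
$$n(R_1+R_2)\le\sum_iH(\rho^{(i)})+o(n)=o(n).$$

*Achievability.* Let
$$\mathcal S=\big\{\mathbb I/D+X:\ X=X^\dagger,\ \operatorname{Tr}_{A_3}X=0,\ \|X\|_\infty\le1/(2D)\big\}.$$
Let $G^\circ=G-(\operatorname{Tr}_{A_3}G)\otimes\mathbb I/d_3$. This is the orthogonal projection of $G$ onto a subspace of dimension $D^2(1-d_3^{-2})\ge3D^2/4$. Hence, w.h.p.,
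$$\langle G,G^\circ\rangle\ge0.7D^2,\qquad\|G^\circ\|_\infty\le2\|G\|_\infty\le5\sqrt D .$$
All states of $\mathcal S$ are within $1+o(1)$ of $\phi$ in 2-norm. Taking $X=G^\circ/(10D^{3/2})$ shows that $\Omega(\mathcal S)\ge0.06\sqrt D$ for large $D$. Since $d_E\le0.05\sqrt D$, Lemma 1(iii) gives, w.h.p., a state $\rho\in\mathcal S$ with $\Phi(\rho)=\rho_0$.

For each basis vector $x$ of $A_3$, define
$$\rho_x=\rho-\frac{\mathbb I}{2D}+\frac{\mathbb I_{A_1A_2}}{2d_1d_2}\otimes\Pi_x .$$
These are states with uniform average $\rho$, and each is maximally mixed on $A_1A_2$. Let each user send half of a maximally entangled pair shared with the helper. The helper then holds a purification of $A_1A_2$, so it can produce any $\rho_x$ by a local channel.

Suppose the receiver applies $\Psi$ and measures $A_3$. For each $x$, its outcome distribution is at total variation distance at least $\frac12(1-1/d_3)-2/N\ge\frac14-2/N$ from the average outcome distribution. By Pinsker's inequality, the mutual information for uniform $x$ is bounded below by a positive absolute constant.

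Assign an independent uniform codeword $x^n(m_1,m_2)$ to each message pair. For a sufficiently small constant $R_1=R_2>0$, the expected error probability vanishes by the classical coding theorem. For large $N$ we have $R_1>\nu$, so (14) gives covertness. This proves Theorem 4. ∎
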